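# Sharp Stability-based Generalization Bounds for Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial model personalization trains a shared block and a personal block in alternation. Liu et al. (2025) stated uniform stability bounds for its centralized and decentralized versions (C-PFL and D-PFL) on smooth non-convex losses. We determine the worst-case order of this stability. The growth exponent is set by the Perron root of a $2\times2$ smoothness matrix whose personal row is scaled by the participation ratio. This gives a polynomial improvement under sparse participation, and it shows that the earlier simplified bound fails in other regimes. We also identify a personal term in the generalization error that does not vanish with more clients under full participation. For D-PFL, the topology enters only through a weighted return probability of the gossip walk. A ring is as stable as a server, up to constants, exactly when the Perron root is below an explicit threshold. One bounded loss in two variables attains the stability bounds, apart from a first-round term in some short runs.

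## 1 Introduction

Federated clients rarely share one data distribution, so a single model may serve many of them poorly. Personalized Federated Learning (PFL) gives each client its own model. In partial model personalization, the clients train a shared variable $u$ together, and each keeps a personal variable $v_i$.

Liu et al. (2025) studied the non-convex generalization of this method through uniform stability. Their analysis leaves three questions open. First, it offers two different exponents and no lower bound. Second, it averages the effect of a replaced sample over all clients, whereas the generalization error depends on the effect at the client that owns the sample. Third, its decentralized bound diverges on large rings.

We answer these questions by following each use of the replaced sample through a positive linear system that keeps the feedback between the two blocks. We then construct a bounded loss that realizes this system. Table 1 compares the rates.

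**Table 1:** Stability in long runs, up to constants and truncation at the loss range. There are $m$ clients with $S$ samples each, $n$ participants per round, $T$ rounds and $K$ local steps. We write $\hat s=s/(1+s)$, $a=\mu_uL_u$, $d=\mu_vL_v$, $q=\max\{a,d\}$ and $\nu=dn/m$. The root $\rho$ is defined in (3), and $\zeta_i\in[1/m,1]$ in Theorem 2. The constant $\kappa_\lambda$ has order $m^2$ on a ring.

| Algorithm | Bound | Remark |
|---|---|---|
| FedAvg (Sun et al., 2023) | $(nKT)^{\hat a}/(mS)$ | No personal block |
| C-PFL (Liu et al., Eq. 7) | $(nKT)^{\widehat{a+d}}/(mS)$ | Loose if $\rho<a+d$, false if $\rho>a+d$ |
| C-PFL (Liu et al., Eq. 8) | $(nKT)^{\hat q}/(mS)$ | Loose if $\rho<q$, false if $\rho>q$ |
| D-PFL (Liu et al., Eq. 10) | $(1+\kappa_\lambda/\sqrt m)^{1/(1+q)}(KT)^{\hat q}/S$ | Diverges with $m$ on a ring |
| **C-PFL, averaged** | $(nKT)^{\hat\rho}/(mS)$ | Tight; with $n=m$, an upper bound for every topology |
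| **C-PFL, owner** | $[(nKT)^{\hat\rho}+\min\{m,n\ln T\}(KT)^{\hat\nu}]/(mS)$ | Tight |
| **D-PFL, owner** | $[\zeta_i^{1/(1+\rho)}(KT)^{\hat\rho}+(KT)^{\hat d}]/S$ | Tight for the worst client |

Our contributions are the following.

- **The optimal exponent for C-PFL.** The personal block and the coupling together add only $O(n/m)$ to the exponent of the shared block.
- **The exact role of the topology in D-PFL.** We replace the spectral gap by a return probability and find when rings and tori match a server.
- **Matching lower bounds.** They hold for every coupling strength, with constants independent of the federation size and the training length. When a data-independent regularizer is allowed, they also hold for the generalization error itself.

## 2 Related Work

**Generalization for PFL.** Deng et al. (2020) and Mansour et al. (2020) use complexity measures, and Chen et al. (2021) use stability under strong convexity. The alternating algorithm studied here is that of Pillutla et al. (2022). The closest work is Liu et al. (2025). All our comparisons refer to the statements and equation numbers in its review version.

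**Stability for generalization.** The coupling of two runs and the truncation of early perturbations are due to Hardt et al. (2016). Sun et al. (2023) extend them to FedAvg. Richards & Rebeschini (2020) and Le Bars et al. (2024) remove the spectral gap for a single shared model by using double stochasticity, and we use their idea for the averaged bound. Recent work treats local models (Wang et al., 2026) and directed graphs (Liang et al., 2026). A matrix of block smoothness constants also appears in stability upper bounds for split learning (arXiv:2612.36372). Vogels et al. (2022) describe convergence by an effective number of neighbors, a role that $1/\zeta_i$ plays here for stability.

**Lower bounds.** Zhang et al. (2022) use negative curvature to force SGD trajectories apart. Giving each sample its own coordinate is a standard device (Shalev-Shwartz et al., 2010). Our multiscale cutoff rests on the classical fact that pure second derivatives do not control mixed ones in the supremum norm (de Leeuw & Mirkil, 1964).

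## 3 Problem Formulation

### 3.1 Problem Setup

Client $i\in[m]$ holds a dataset $\mathcal S_i$ of $S$ samples from $\mathcal D_i$, and all samples are independent. The loss is $F(u,v;z)$. Training starts at a fixed point and lasts $T\ge2$ rounds.

**Local updates.** In round $t$, a participating client takes $K_v$ SGD steps on $v$ and then $K_u$ SGD steps on $u$. Each step draws a local sample uniformly and independently. Step $k$ of the personal phase has stepsize $\mu_v/\tau$, where $\tau=(t-1)K_v+k$. The shared phase is defined likewise with $\mu_u$ and $K_u$. We put $K=\max\{K_u,K_v\}$.

**C-PFL and D-PFL.** In C-PFL, each round draws an independent uniform cohort of $n$ clients. They start from the server's $u$, and the server averages their results. We set $p=n/m$.

In D-PFL, all clients participate and then apply $u_i\leftarrow\sum_jW_{ij}u_j$, where $W$ is symmetric and doubly stochastic. We set $p=1$.

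In both cases $w_i=(u_i,v_i)$ denotes the model of client $i$ after the last aggregation.

### 3.2 Basic Assumptions

All constants below are positive. As in Liu et al. (2025), we take $\mu_uL_u\le1$ and $\mu_vL_v\le1$.

**Assumption 1 (Smoothness).** *For every $z$, $\nabla_uF$ is $L_u$-Lipschitz in $u$ and $L_{uv}$-Lipschitz in $v$. Likewise, $\nabla_vF$ is $L_v$-Lipschitz in $v$ and $L_{uv}$-Lipschitz in $u$.*

**Assumption 2 (Bounded noise).** *At any point, changing $z$ changes $\nabla_uF$ by at most $2\sigma_u$ and $\nabla_vF$ by at most $2\sigma_v$.*

**Assumption 3 (Bounded Lipschitz data term).** *We have $F(w;z)=r(w)+\ell(w;z)$, where $\ell(\cdot;z)$ is $G$-Lipschitz with values in $[0,U]$.*

The setting of Liu et al. (2025) is $r=0$, where boundedness and smoothness already imply a global Lipschitz bound. One cross constant suffices because mixed differences are symmetric in the two blocks. Assumption 2 is their variance bound for a dataset split evenly between two points, and it always holds with $\sigma_u=\sigma_v=G$.

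### 3.3 Stability and Generalization Error

**Definition 1 (Uniform stability).** *Let $w_j$ and $\tilde w_j$ be the outputs on two datasets that differ in one sample, using the same random choices. The averaged stability and the owner stability are*

$$\bar\varepsilon=\sup\mathbb E\Big|\frac1m\sum_j\big(\ell(w_j;z_j)-\ell(\tilde w_j;z_j)\big)\Big|,\qquad \varepsilon_i=\sup\mathbb E\big|\ell(w_i;z)-\ell(\tilde w_i;z)\big|.$$

*The suprema range over datasets and test points. For $\varepsilon_i$, the replaced sample belongs to client $i$.*

The proof of Theorem 1 in Liu et al. (2025) concerns $\bar\varepsilon$. The generalization error is controlled instead by the owner stability:

$$\varepsilon_G:=\frac1m\sum_i\mathbb E\Big[\mathbb E_{z\sim\mathcal D_i}F(w_i;z)-\frac1S\sum_{z\in\mathcal S_i}F(w_i;z)\Big],\qquad|\varepsilon_G|\le\frac1m\sum_i\varepsilon_i.\tag{1}$$

Indeed, $r$ cancels. Exchanging a sample of $\mathcal S_i$ with an independent copy then bounds the $i$-th summand by $\varepsilon_i$.

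## 4 Theoretical Analysis

Define

$$M=\begin{pmatrix}a&b\\c&d\end{pmatrix}=\begin{pmatrix}\mu_uL_u&\mu_uL_{uv}\\\mu_vL_{uv}&\mu_vL_v\end{pmatrix},\qquad g=\frac{G\max\{\mu_u\sigma_u,\mu_v\sigma_v\}}U,\tag{2}$$

$$\nu=pd,\qquad\rho=\frac{a+\nu+\sqrt{(a-\nu)^2+4pbc}}2,\qquad\kappa=\rho-\nu.\tag{3}$$

Thus $\rho$ is the Perron root of $\mathrm{diag}(1,p)M$. Put

$$\phi_s(x)=\min\{x,x^{1/(1+s)}\},\qquad\Lambda=\min\{1/p,\,1+\ln T\},\qquad Y=gT^\nu/K.$$

Our rate function is

$$\mathcal R(X,Y)=U\min\Big\{1,\ \frac pS\Big[\underbrace{K\phi_\rho(X)}_{\text{shared}}+\underbrace{\Lambda K\phi_\nu(Y)}_{\text{personal}}+\underbrace{\min\big\{K,\phi_d\big(K^{1+d}(K^aX+Y)\big)\big\}}_{\text{first round}}\Big]\Big\}.\tag{4}$$

Let $\mathcal R_0$ be (4) without the first-round term. The two have the same order if $X+Y\ge1$ or if $K$ is bounded.

In upper bounds, hidden constants depend only on $M$. In lower bounds, they may depend on $\mu_u,\mu_v$ and the constants of Assumptions 1–3. Unless stated otherwise, they do not depend on $m,n,S,T,K,W$ or the dimension.

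### 4.1 Stability and Generalization for Centralized Personalization

**Theorem 1 (Stability of C-PFL).** *Let $X=gT^\rho/(nK)$.*

*(i) Under Assumptions 1–3,*

$$\bar\varepsilon\lesssim\mathcal R(X,0),\qquad|\varepsilon_G|\le\max_i\varepsilon_i\lesssim\mathcal R(X,Y).$$

*(ii) Let $K_u=K_v\le S$. There is a loss on $\mathbb R\times\mathbb R$, satisfying Assumptions 1–3 with $r=0$ and independent of $m,n,S,T,K$, for which*

$$\bar\varepsilon\gtrsim\mathcal R_0(X,0),\qquad\varepsilon_i\gtrsim\mathcal R_0(X,Y).$$

*There are also a loss satisfying Assumptions 1–3 and data distributions with $\varepsilon_G\gtrsim\mathcal R_0(X,Y)$. If $T^\rho\ge n$, all three lower bounds hold with $\mathcal R$ in place of $\mathcal R_0$.*

Substituting into (4) gives the rates for long runs.

**Corollary 1 (Long runs).** *Let $K_u=K_v\le S$ and $X\ge1$. Up to truncation at $U$, the worst-case order of $\bar\varepsilon$ is*

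$$\frac{U}{mS}\,g^{\frac1{1+\rho}}(nKT)^{\frac\rho{1+\rho}}.$$

*If also $Y\ge1$, the worst-case order of $\varepsilon_i$ and of $\varepsilon_G$ is obtained by adding*

$$\frac{n\Lambda U}{mS}\,g^{\frac1{1+\nu}}(KT)^{\frac\nu{1+\nu}}.$$

**Remark 1 (Participation changes the exponent).** The identity $(\rho-a)(\rho-\nu)=pbc$ gives

$$a<\rho\le a+\frac nm\max\{d,\,bc/a\}.$$

If $L_{uv}^2\le L_uL_v$, then $\rho\le a+dn/m$. Corollary 1 then improves Eq. 7 of Liu et al. (2025) polynomially in $T$, unless $n=m$ and $L_{uv}^2=L_uL_v$. It also improves their Eq. 8 whenever $a<d$ and $n/m$ is small enough.

For example, take $a=bc=n/m=0.1$ and $d=1$. Their two bounds grow as $T^{11/21}$ and $T^{1/2}$, while the true worst-case growth is $T^{1/6}$.

**Remark 2 (The coupling cannot be dropped).** If $a\ge d$ or $n=m$, then $\rho>\max\{a,d\}$. Theorem 1(ii) therefore contradicts their Eq. 8 for large $T$ and $S$. Two steps in their argument cause this. Their Eq. 18 replaces the shared discrepancy by its initial value zero when unrolling the personal recursion. The passage from Eq. 7 to Eq. 8 then omits a product term.

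**Remark 3 (Averaged stability does not bound generalization).** Let $n=m\to\infty$ with $S,T,K$ fixed. Then $\bar\varepsilon\to0$, but $\varepsilon_G$ can remain of order $1/S$, even with $r=0$ (Lemma 7). Averaging over clients hides the overfitting of each personal variable to its own data.

### 4.2 Stability and Generalization for Decentralized Personalization

**Theorem 2 (Stability of D-PFL).** *Let*

$$\zeta_i=\big[(I+T(I-W^2))^{-\kappa}\big]_{ii},\qquad X_i=g\zeta_iT^\rho/K.$$

*(i) Under Assumptions 1–3, for every $W$ and every client $i$,*

$$\bar\varepsilon\lesssim\mathcal R\big(gT^\rho/(mK),\,0\big),\qquad\varepsilon_i\lesssim\mathcal R(X_i,Y).$$

*(ii) Let $K_u=K_v\le S$, and let $i$ maximize $\zeta_i$. The two-variable loss of Theorem 1 gives $\varepsilon_i\gtrsim\mathcal R_0(X_i,Y)$. If all $\zeta_j$ are equal, some instance satisfying Assumptions 1–3 has $\varepsilon_G\gtrsim\mathcal R_0(X_i,Y)$. Both lower bounds hold with $\mathcal R$ if the constant may depend on the maximum degree.*

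**Remark 4 (Influence of the topology).** The bound on $\bar\varepsilon$ has no topology factor, even on a disconnected graph. If $\lambda$ is the second largest eigenvalue modulus of $W$, then

$$1/m\le\zeta_i\le\min\big\{1,\ 1/m+(1+T(1-\lambda^2))^{-\kappa}\big\}.$$

Hence the owner bound never diverges with $m$. For $\lambda<1$, its dependence on the topology fades as $T$ grows.

**Corollary 2 (When a sparse network matches a server).** *Fix $K_u=K_v=K$, let constants depend on $K$, and let $S\ge K$. Suppose that $(W^{2s})_{ii}\asymp1/m+s^{-D/2}$ for all $i$ and $s\ge1$, as for the lazy walk on a ring ($D=1$) or a $D$-dimensional torus. Then the worst-case order of $\max_i\varepsilon_i$ is*

$$\min\Big\{1,\ \frac1S\Big[T^{\frac d{1+d}}+\Big(\frac{T^\rho}{\min\{m,T^{D/2}\}}\Big)^{\frac1{1+\rho}}\Big]\Big\}.$$

*It has the order of full-participation C-PFL, uniformly in $m,S,T$, if and only if*

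$$\rho-d\le\tfrac D2(1+d).$$

**Remark 5 (Comparison between C-PFL and D-PFL).** Suppose $L_{uv}^2\le L_uL_v$, so that $\rho-d\le a\le1$. Then every torus with $D\ge2$ matches the server. If also $a\le d$, so does the ring. Above the threshold, the server is polynomially more stable on large networks.

## 5 Conclusion

The worst-case stability of partial model personalization is governed by three quantities: the Perron root $\rho$, the personal exponent $\nu$, and an effective number of collaborators, which is $n$ or $1/\zeta_i$.

**Limitation.** The lower bounds assume $K_u=K_v\le S$, and they match the first-round term only under the stated conditions. We do not claim optimal dependence on $G,\sigma_u,\sigma_v,U$. The stability lower bounds use a bounded loss, but the matching lower bounds on $\varepsilon_G$ use high dimension and a regularizer whose range grows with the dimension. We do not study the optimization error.

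## A Generalization Bounds for C-PFL and D-PFL

Section A.1 reduces both theorems to the propagation of one perturbation. Sections A.2 and A.3 estimate this propagation from above and below for each communication mode.

### A.1 Preliminary Lemmas

The letter $C$ denotes a constant that may change from line to line. For bounded $q\ge0$ and $1\le t\le s$, we use without comment that

$$\prod_{l=t+1}^s(1+q/l+C/l^2)\asymp\prod_{l=t+1}^s(1+q/l)\asymp(s/t)^q.$$

**Lemma 1 (Perron vector).** *Uniformly in $p$, the numbers $\rho$, $\kappa$ and $\omega:=b/\kappa$ have order one. Moreover,*

$$a+\omega pc=\rho,\qquad b+\omega\nu=\rho\omega.$$

*Proof.* We have $(\rho-a)\kappa=pbc$, which gives the identities. The functions $\rho$ and $\kappa$ are continuous and positive for $p\in[0,1]$, and both equal $a$ at $p=0$. ∎

**Lemma 2 (Truncated sums).** *For $s,x>0$ and an integer $N\ge1$,*

$$\sum_{t=1}^N\min\{1,xt^{-1-s}\}\le\phi_s(x)\big(1+\min\{1/s,\ln N\}\big).$$

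*If $s\le1$ and $x\le N^s$, the sum is at least one eighth of the right side.*

*Proof.* Let $t_*=\max\{1,x^{1/(1+s)}\}$ and $f(t)=\min\{1,(t_*/t)^{1+s}\}$. The summand is $\min\{1,x\}f(t)$, and $\phi_s(x)=\min\{1,x\}t_*$. Since $f$ is nonincreasing and equals 1 on $(0,1]$,

$$\tfrac12\int_0^Nf\le\sum_{t=1}^Nf(t)\le\int_0^Nf\le t_*\Big(1+\int_1^N\xi^{-1-s}d\xi\Big).$$

This proves the upper bound. Under the extra conditions $t_*\le\sqrt N$, so $\int_0^Nf\ge t_*(1+(1-N^{-s/2})/s)$. Now use $1-e^{-y}\ge\frac12\min\{1,y\}$. ∎

**The comparison system.** Let client $i$ own the replaced sample. A *hit* is a step of this client that draws that sample. Any given step is a hit with probability $p/S$.

Give each client a pair $(x_j,y_j)\ge0$. Use the cohorts of the algorithm, aggregate $x$ as it aggregates $u$, and replace personal and shared steps respectively by

$$y\leftarrow y+(cx+dy)/\tau,\qquad x\leftarrow x+(ax+by)/\tau.\tag{5}$$

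In each phase of round $s\ge2$, the values $1/\tau$ sum to at most $1/(s-1)$. The two phases therefore act by a nonnegative matrix that is entrywise at most $I+M/(s-1)+O(s^{-2})$. Since $M$ has positive entries, this is at most

$$I+\gamma_sM,\qquad\gamma_s=1/s+C/s^2\le\Gamma/s,\tag{6}$$

for a constant $\Gamma$. An *impulse $(\delta_u,\delta_v)$ in round $t$* starts the system just before the aggregation of round $t$, with this pair at the participating owner and zero elsewhere.

**Lemma 3 (From impulses to stability).** *Let $\zeta>0$ and $X=g\zeta T^\rho/K$. Suppose that every impulse leads to a final state with*

$$\mathbb E(x_i+y_i)\lesssim(\delta_u+\delta_v)\,\zeta\,(T/t)^\rho+(\delta_v+\delta_u\mathbf 1_{t\ge2})(T/t)^\nu.\tag{7}$$

*Then $\varepsilon_i\lesssim\mathcal R(X,Y)$. If the first term alone bounds $\frac1m\sum_j\mathbb E(x_j+y_j)$ for every owner, then $\bar\varepsilon\lesssim\mathcal R(X,0)$.*

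*Proof.* By Assumptions 1 and 2, the scaled distances $\frac GU(\|u_j-\tilde u_j\|,\|v_j-\tilde v_j\|)$ are dominated by (5), with $2g/\tau$ added to the updated coordinate at each hit.

By linearity, the final value of $x_i+y_i$ is $\sum_eI_eR_e$. Here $I_e$ indicates a hit at step $e$, and $R_e$ is the response to that hit alone. The response depends only on later cohorts, so it is independent of $I_e$. Since $\min\{1,\cdot\}$ is subadditive and concave,

$$\varepsilon_i\le U\,\mathbb E\min\Big\{1,\sum_eI_eR_e\Big\}\le\frac{pU}S\sum_e\min\{1,\mathbb ER_e\}.$$

In round $t\ge2$, a hit in a phase of length $K'\le K$ produces an impulse of size $O(g/(tK'))$. By (7), this round contributes to the sum at most

$$CK\big(\min\{1,Xt^{-1-\rho}\}+\min\{1,Yt^{-1-\nu}\}\big).$$

Lemma 2 sums these contributions to the first two terms of (4).

In round 1, a personal hit at step $k$ gives $\delta_v\lesssim gK^d/k^{1+d}$. Each shared step multiplies $x+(b/a)y$ by $1+a/\tau$, so $\delta_u\lesssim gK^{a+d}/k^{1+d}$. A shared hit gives $\delta_v=0$ and $\delta_u\lesssim gK^a/k$, which obeys the same bound. Hence

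$$\mathbb ER_e\lesssim K^{1+d}(K^aX+Y)/k^{1+d}.$$

There are at most $2K$ such steps, and Lemma 2 gives the third term of (4). Also $\varepsilon_i\le U$ trivially. For $\bar\varepsilon$, repeat the argument with the client average and with $Y=0$. ∎

**The hard instance.** Let $\beta=\min\{L_u,L_v\}$ and $J=\lceil3L_{uv}/\beta\rceil$. Define

$$H(s)=\int_0^{|s|}\min\{\xi,(2-\xi)_+\}\,d\xi,\qquad\psi(s)=\int_0^s\min\{1,(2-|\xi|)_+\}\,d\xi,\qquad\psi_l(s)=2^l\psi(2^{-l}s).$$

Put $\Psi(u,v)=\beta(\psi_1(u)+\psi_1(v))$. For $z\in\{0,1\}$, set

$$\Phi_z(u,v)=L_uH(u)+L_vH(v)+\frac{L_{uv}}J\sum_{l=1}^J\psi_l(u)\psi_l(v)+z\Psi(u,v).$$

Take $F(w;z)=U/2-h^2\Phi_z(w/h)$ for a small constant $h>0$, and start at the origin. We measure iterates in units of $h$, so each local step is an ascent step on $\Phi_z$.

In all lower bounds we assume $K_u=K_v=K\le S$. We also set $g=1$ in $X$ and $Y$, which changes only constants.

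**Lemma 4 (Properties of the hard instance).**

- *(a) For small $h$, Assumptions 1–3 hold with $r=0$.*
- *(b) On $[0,\infty)^2$, each local step is nondecreasing in $(u,v,z)$ and decreases neither coordinate.*
- *(c) On $[0,1]^2$, the steps are exactly (5), with $\mu_v\beta/\tau$ or $\mu_u\beta/\tau$ added when $z=1$.*
- *(d) Suppose one coordinate stays at least $o\in[0,1]$. Let $y\ge0$ follow the linear rule in (c) for the other coordinate, with the first fixed at $o$. If that other coordinate is initially at least $\min\{1,y\}$, this inequality persists under local steps.*
- *(e) There is a constant $\theta_0\in(0,1]$ such that the two phases of round $s\ge2$ map $(x,y)\ge0$ to at least $(I+\chi M/s)(x,y)^\top$, where $\chi=\mathbf 1\{x+y\le\theta_0\}$.*

*Proof.* All first derivatives are Lipschitz, so it suffices to bound second derivatives almost everywhere. Since $0\le\psi_l'\le1$, we have $0\le\partial_{uv}\Phi_z\le L_{uv}$.

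For $|u|<2$, we have $|\partial_{uu}\Phi_z|=L_u|H''(u)|\le L_u$. For $|u|>2$, $H''(u)=0$ and at most one $\psi_l''(u)$ is nonzero. Since $|\psi_l''|\le2^{-l}$ and $|\psi_l|\le\frac32\,2^l$,

$$|\partial_{uu}\Phi_z|\le\frac{3L_{uv}}{2J}+\frac\beta2\le L_u.$$

The same argument applies to $v$. The functions $\Phi_z$ and their gradients are bounded, so small $h$ gives (a).

On the quadrant, $\nabla\Phi_1\ge\nabla\Phi_0\ge0$. The second derivative bounds and $a,d\le1$ then give (b). Part (c) follows from the definitions.

For (d), use (b) and (c) while $y\le1$. Once $y>1$, the coordinate is at least 1 and cannot decrease.

For (e), by (b) we may assume that all samples are 0 and that $\chi=1$. By (6), a small $\theta_0$ keeps the whole round inside $[0,1]^2$. Both coordinates are nondecreasing, and the values $1/\tau$ sum to at least $1/s$ in each phase. ∎

Aggregation is monotone too, so lowering a state or discarding hits can only lower later states.

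On the all-zero dataset the run stays at the origin. Replace one sample of client $i$ by 1, and let $\Theta_j=\mathbb E\min\{1,u_j+v_j\}$ at the end of the new run. On the quadrant, $\Phi_1\ge\Psi\ge\beta\min\{1,u+v\}$. Testing at $z=1$ therefore gives

$$\varepsilon_i\gtrsim\Theta_i,\qquad\bar\varepsilon\gtrsim\frac1m\sum_j\Theta_j.\tag{8}$$

We will use the following count twice. The first personal hit is step $k\le K$ of round 1 with probability $\frac pS(1-1/S)^{k-1}\ge p/(eS)$. Suppose that on each such event the conditional mean of $\min\{1,u_j+v_j\}$ is $\gtrsim\min\{1,Z/k^{1+d}\}$. Summing over $k\le\min\{K,\max\{1,Z^{1/(1+d)}\}\}$ gives

$$\Theta_j\gtrsim\frac pS\min\{K,\phi_d(Z)\}.\tag{9}$$

**Lemma 5 (Personal lower bound).** *In both communication modes,*

$$\Theta_i\gtrsim\min\Big\{1,\frac pS\Lambda K\phi_\nu(Y)\Big\},\qquad\Theta_i\gtrsim\frac pS\min\{K,\phi_d(K^{1+d}Y)\}.$$

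*Proof.* Let $B_s$ indicate that the owner participates in round $s$, and put $\Pi_t=\prod_{s=t+1}^T(1+dB_s/s)$. Then $\ln\Pi_t$ has mean at least $\nu\ln(T/t)-C$ and variance at most 2. By Chebyshev's inequality, $\Pi_t\gtrsim(T/t)^\nu$ on an event $A_t$ of probability at least $1/2$ that depends only on later rounds.

Let $I_t$ indicate a personal hit in round $t$. These indicators are independent, with common mean $\pi\ge pK/(2S)$. Put

$$\xi_t=\min\{1,Yt^{-1-\nu}\},\qquad Z=\sum_tI_t\mathbf 1_{A_t}\xi_t,\qquad\Sigma=\pi\sum_t\xi_t.$$

Lemma 4(d) with $o=0$ gives

$$v_i\gtrsim\min\Big\{1,\sum_t\frac{I_t\Pi_t}{tK}\Big\}\gtrsim\min\{1,Z\}.$$

We have $\Sigma/2\le\mathbb EZ\le\Sigma$ and $\mathbb EZ^2\le\mathbb E(\sum_tI_t\xi_t)^2\le\Sigma+\Sigma^2$. By Cauchy–Schwarz,

$$\mathbb E\min\{1,Z\}\ge\frac{(\mathbb EZ)^2}{\mathbb E(Z+Z^2)}\ge\frac{\min\{1,\Sigma\}}{12}.$$

Since $Y\le T^\nu$, Lemma 2 proves the first claim.

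A personal hit at step $k$ of round 1 gives $v_i\gtrsim\min\{1,K^dT^\nu/k^{1+d}\}$ on $A_1$. Thus (9) proves the second claim. ∎

For $\zeta\in(0,1]$, say that round $t$ *transmits to client $j$* if the following holds. Whenever the participating owner has $u_i\ge\delta\in(0,1]$ just before the aggregation of round $t$, the final state satisfies

$$\mathbb E\big[\min\{1,u_j+v_j\}\mid\text{past}\big]\gtrsim\min\{1,\delta\zeta(T/t)^\rho\}.\tag{10}$$

**Lemma 6 (Shared lower bound).** *Let $X=\zeta T^\rho/K$ and $t_0=\max\{1,\lfloor X^{1/(1+\rho)}\rfloor\}\le T$.*

- *(a) If all rounds $t\le t_0$ transmit to $j$, then $\Theta_j\gtrsim\min\{1,\frac pSK\phi_\rho(X)\}$.*
- *(b) If round 1 transmits to $j$ and $\zeta T^\rho\gtrsim1$, then $\Theta_j\gtrsim\frac pS\min\{K,\phi_d(K^{1+a+d}X)\}$.*

*Proof.* A shared hit occurs by round $t_0$ with probability $\gtrsim\min\{1,t_0pK/S\}$. Condition on the first round $t$ that contains one. Then $u_i\gtrsim1/(tK)$ before aggregation, and $X/t^{1+\rho}\ge\min\{1,X\}$. By (10),

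$$\Theta_j\gtrsim\min\{1,t_0pK/S\}\min\{1,X\}.$$

If $X\ge1$, then $t_0\ge\phi_\rho(X)/2$. If $X<1$, the product equals $pKX/S$. This proves (a).

A personal hit at step $k$ of round 1 leaves $v_i\gtrsim\min\{1,K^d/k^{1+d}\}$. Apply Lemma 4(d) to the shared phase with $o=\min\{1,v_i\}$. In the linear rule, the first step adds at least $bo$ and the remaining steps multiply this by $\gtrsim K^a$. Hence $u_i\gtrsim\min\{1,K^{a+d}/k^{1+d}\}$. Now (10), $\zeta T^\rho\gtrsim1$ and (9) prove (b). ∎

**Lemma 7 (From stability to generalization).** *Suppose $\Theta_i\ge\Theta>0$ for each choice of owner $i$. Then some instance satisfying Assumptions 1–3 has $\varepsilon_G\gtrsim\Theta$. Moreover, some instance with $r=0$ has $\varepsilon_G\gtrsim p/S$.*

*Proof.* Let every $\mathcal D_i$ be uniform on $[N]$. Let $u,v\in\mathbb R^N$, write $w^{(l)}$ for the pair of their $l$-th coordinates, and set

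$$r(w)=-h^2\sum_{l=1}^N\Phi_0(w^{(l)}/h),\qquad\ell(w;z)=U/2-h^2\Psi(w^{(z)}/h).$$

All Hessian blocks are diagonal, so the assumptions hold with $h$ independent of $N$. Coordinate $l$ runs the hard instance on the data $\mathbf 1\{z=l\}$.

When the $mS$ samples are distinct, each sampled coordinate sees exactly one 1. In every case at most $mS$ coordinates move, and $0\le\Psi\le6\beta$ along the run. Therefore

$$\varepsilon_G\ge h^2\beta\big(\Pr[\text{all samples are distinct}]\,\Theta-6mS/N\big).$$

Taking $N$ large proves the first claim.

For the second claim, delete $r$. A hit at the very first step has probability $p/S$ and leaves the corresponding personal coordinate at least $\mu_v\beta$ for the rest of the run. The same estimate then applies with $\Theta\asymp p/S$. ∎

### A.2 Generalization Bounds for C-PFL

Write $x$ for the server value, $\bar y=\frac1m\sum_jy_j$ and $V=x+\omega\bar y$. A subscript $s$ refers to the state after round $s$.

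**Lemma 8 (Upper response).** *Both hypotheses of Lemma 3 hold with $\zeta=1/n$.*

*Proof.* After aggregation, $V_t=\delta_u/n+\omega\delta_v/m\lesssim(\delta_u+\delta_v)/n$. By (6), the conditional mean increments of $x$ and $\bar y$ in round $s$ are at most $\gamma_s(ax+b\bar y)$ and $p\gamma_s(cx+d\bar y)$. Lemma 1 gives $\mathbb EV_s\le(1+\gamma_s\rho)\mathbb EV_{s-1}$. Thus $\mathbb EV_s\lesssim V_t(s/t)^\rho$, which bounds both $x$ and the client average.

For the owner,

$$\mathbb Ey_{i,s}\le(1+\gamma_s\nu)\mathbb Ey_{i,s-1}+\gamma_sc\,\mathbb Ex_{s-1}.$$

Unrolling and using $\rho-\nu\asymp1$ gives

$$\mathbb Ey_{i,T}\lesssim\delta_v(T/t)^\nu+V_t\sum_{s\le T}\frac1s(T/s)^\nu(s/t)^\rho\lesssim\delta_v(T/t)^\nu+V_t(T/t)^\rho.\qquad∎$$

**Lemma 9 (Lower response).** *With $\zeta=1/n$, every round transmits to every client.*

*Proof.* By Lemma 4(b,e), the run after round $t$ dominates the following process. Start at $x=\delta/n$ and $y=0$. With cohort $\mathcal C_s$ and $\chi_j=\mathbf 1\{x+y_j\le\theta_0\}$, apply simultaneously the increments

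$$\Delta x=\frac1{ns}\sum_{j\in\mathcal C_s}\chi_j(ax+by_j),\qquad\Delta y_j=\frac{\mathbf 1_{j\in\mathcal C_s}\chi_j}s(cx+dy_j).$$

Put $\theta=(\delta/n)(T/t)^\rho$.

*Second moment.* Let $\tilde y^2=\frac b{cn}\sum_jy_j^2$ and $Q=x^2+\tilde y^2$. By Cauchy–Schwarz, the squared increments add at most $CQ/s^2$ to $Q$. Since $\bar y\le\sqrt{pc/b}\,\tilde y$, the conditional mean of the linear terms is at most

$$\frac2s\big(ax^2+2bx\bar y+\nu\tilde y^2\big)\le\frac2s\big(ax^2+2\sqrt{pbc}\,x\tilde y+\nu\tilde y^2\big)\le\frac{2\rho}sQ.$$

The last step holds because the largest eigenvalue of this quadratic form is $\rho$. As $n\le m$, it follows that

$$\mathbb E\,\frac1m\sum_j(x_s+y_{j,s})^2\lesssim\mathbb EQ_s\lesssim\theta^2(s/T)^{2\rho}.\tag{11}$$

*First moment.* By Lemma 1, the conditional mean of $\Delta V$ is $\frac\rho{sm}\sum_j\chi_j(x+\omega y_j)$. Also $(1-\chi_j)(x+\omega y_j)\le C(x+y_j)^2$. Together with (11), this gives

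$$\mathbb EV_s\ge(1+\rho/s)\,\mathbb EV_{s-1}-\frac Cs\theta^2(s/T)^{2\rho}.$$

Unrolling yields

$$\mathbb EV_T\ge\theta/C-C\theta^2\sum_{s\le T}\frac1s(s/T)^\rho\ge\theta/C-C\theta^2.$$

The clients are exchangeable in this process, and $\min\{1,\xi\}\ge\xi-\xi^2$. Using (11) once more, we obtain for every $j$

$$\mathbb E\min\{1,x_T+y_{j,T}\}\ge\theta/C-C\theta^2.$$

This proves (10) when $\theta$ is below a small constant. Otherwise, decrease $\delta$ until $\theta$ equals that constant. ∎

**Main Proof for Theorem 1.** Part (i) follows from Lemmas 3 and 8 and from (1).

For part (ii), Lemmas 6(a) and 9 give the shared term for every $\Theta_j$, and Lemma 5 gives the personal term for $\Theta_i$. If $T^\rho\ge n$, Lemma 6(b) also applies to every $j$. Together with Lemma 5 and the subadditivity of $\phi_d$, it gives the first-round term. The largest of these at most four lower bounds is at least a quarter of their sum. Now apply (8) and Lemma 7. ∎

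### A.3 Generalization Bounds for D-PFL

Here $p=1$, so $\nu=d$ and $\Lambda=1$. Let $(\lambda_l,f_l)$ be orthonormal eigenpairs of $W$, and put $\vartheta_l=\min\{T,(1-\lambda_l^2)^{-1}\}\ge1$. Then

$$T^\kappa\zeta_i\asymp\sum_lf_l(i)^2\vartheta_l^\kappa.\tag{12}$$

**Lemma 10 (Return probabilities).** *For every client $i$,*

$$T^\kappa\zeta_i\asymp1+\sum_{s=1}^{T-1}s^{\kappa-1}(W^{2s})_{ii}.$$

*Proof.* For $s\le T$ we have $\lambda_l^{2s}\le e^{1-s/\vartheta_l}$. For $s\le\vartheta_l/2$, Bernoulli's inequality gives $\lambda_l^{2s}\ge1/2$. Hence $1+\sum_{s<T}s^{\kappa-1}\lambda_l^{2s}\asymp\vartheta_l^\kappa$. Average with the weights $f_l(i)^2$ and use (12). ∎

**Lemma 11 (Upper response).** *Consider an impulse with $\delta_u+\delta_v=1$ in round $t$, followed by rounds whose nonnegative local matrices are bounded by (6). After any round $s\in[t,T]$, every client $j$ satisfies*

$$x_j+y_j\lesssim(T/t)^d+(\zeta_i+\zeta_j)(T/t)^\rho.$$

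*Moreover, $\sum_j(x_j+y_j)\lesssim(T/t)^\rho$.*

*Proof.* By positivity, we may take the local matrices to equal $I+\gamma_sM$. Gossip preserves $\sum_j(x_j+\omega y_j)$, and the local phases multiply it by $1+\gamma_s\rho$. This proves the last claim.

In an eigendirection with eigenvalue $\lambda$, a round acts by $\mathrm{diag}(\lambda,1)(I+\gamma_sM)$. Replacing $\lambda$ by $|\lambda|$ bounds the absolute values. Let $(x_s,y_s)$ be the resulting scalar sequence, started from $(|\lambda|\delta_u,\delta_v)$. Lemma 1 gives $x_s+y_s\lesssim(s/t)^\rho$.

Put $\theta=(1-|\lambda|)^{-1}$ and $s_0=\max\{t,\lceil(1+2\Gamma a)\theta\rceil\}$, both possibly infinite. For $s>s_0$,

$$x_s\le\Big(1-\frac1{2\theta}\Big)x_{s-1}+\frac{\Gamma b}sy_{s-1},\qquad y_s\le(1+\gamma_sd)y_{s-1}+\frac{\Gamma c}sx_{s-1}.$$

Thus the potential $P_s=y_s+2\Gamma c\theta x_s/s$ satisfies

$$P_s\le\big(1+\gamma_sd+2\Gamma^2bc\,\theta/s^2\big)P_{s-1}.$$

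Since $s_0\ge\theta$, we have $\sum_{s>s_0}\theta/s^2\le1$ and $P_{s_0}\lesssim x_{s_0}+y_{s_0}$. Hence $y_s\lesssim(s/s_0)^d(s_0/t)^\rho$. The same bound holds for $x_s$, because $x_s\le\max\{x_{s-1},2\Gamma by_{s-1}\}$.

For $\lambda=\lambda_l$ we have $\min\{T,\theta\}\le2\vartheta_l$. So for all $s\in[t,T]$,

$$x_s+y_s\lesssim(T/t)^d\big(\min\{s_0,T\}/t\big)^\kappa\lesssim(T/t)^d+(T/t)^\rho(\vartheta_l/T)^\kappa.$$

At client $j$, this eigendirection has weight $|f_l(i)f_l(j)|\le\frac12(f_l(i)^2+f_l(j)^2)$. Sum over $l$ and use (12). ∎

**Lemma 12 (Lower response).** *Let the owner $i$ maximize $\zeta_i$, and put $\zeta=\zeta_i$. There is a constant $C_0\ge1$ such that round $t$ transmits to $i$ whenever $\zeta(T/t)^\kappa\ge C_0$. Round 1 always transmits to $i$, with a constant that depends on the maximum degree $\Delta$.*

*Proof.* Run the impulse $(\delta,0)$ with local matrices $I+M/s$. In both cases $(T/t)^d\lesssim\zeta(T/t)^\rho$, where for $t=1$ we use Lemma 10. By Lemma 11, all values $x_j+y_j$ are at most $C\delta\zeta(T/t)^\rho$.

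Decrease $\delta$, if necessary, until this bound is at most $\theta_0$. By Lemma 4(b,e), the hard instance then dominates this linear system. It remains to prove that the linear system satisfies

$$x_{i,T}+y_{i,T}\gtrsim\delta\zeta(T/t)^\rho.\tag{13}$$

Let $A_s=\sum_jx_{j,s}$ and $V_s=\sum_j(x_{j,s}+\omega y_{j,s})$. Then $A_t=V_t=\delta$ and $V_s=(1+\rho/s)V_{s-1}$. Since $b=\kappa\omega$,

$$A_s-A_{s-1}\ge\frac{\min\{a,\kappa\}}sV_{s-1}=\frac{\min\{a,\kappa\}}\rho(V_s-V_{s-1}).$$

Hence $A_s\gtrsim\delta(s/t)^\rho$.

Let $e_i$ be the $i$-th standard basis vector. The vector $x_s$ is a nonnegative combination of the vectors $W^le_i$, $1\le l\le s$, with total weight $A_s$. Also $x_{s+1}\ge Wx_s$. One of $l$ and $l+1$ is even and at most $2s$, and $(W^{2k})_{ii}$ is nonincreasing in $k$. Therefore

$$x_{i,s}+x_{i,s+1}\ge A_s(W^{2s})_{ii}.$$

In round $s+1$, the personal coordinate receives $cx_{i,s}/(s+1)$. This amount then grows by a factor $\gtrsim(T/s)^d$. Consequently,

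$$x_{i,T}+y_{i,T}\gtrsim\sum_{s=t}^T\frac1s(T/s)^dx_{i,s}\gtrsim\delta\,T^dt^{-\rho}\sum_{s=t}^{T-1}s^{\kappa-1}(W^{2s})_{ii}.$$

By Lemma 10, the last sum is at least $T^\kappa\zeta/C-Ct^\kappa$. This proves (13) when $C_0$ is large.

For $t=1$, the sum is at least $(W^2)_{ii}=\sum_jW_{ij}^2\ge1/(\Delta+1)$. It therefore absorbs the additive 1 in Lemma 10, and (13) follows again. ∎

**Main Proof for Theorem 2.** Lemma 10 gives $T^d\lesssim\zeta_iT^\rho$. Hence Lemma 11 implies (7) with $\zeta=\zeta_i$, and it gives the averaged hypothesis with $\zeta=1/m$. Lemma 3 proves part (i).

For part (ii), Lemma 5 gives the personal term. Let $X=X_i$, and take $t_0$ from Lemma 6. If $\zeta_i(T/t_0)^\kappa\ge C_0$, then Lemmas 12 and 6(a) give the shared term. Otherwise $Xt_0^{-\rho}<C_0Yt_0^{-d}$, so $Y\gtrsim t_0^{1+d}\min\{1,X\}$. In that case $\phi_d(Y)\gtrsim\phi_\rho(X)$, and the personal term already dominates the shared term.

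Finally, $\zeta_iT^\rho\gtrsim1$. Lemmas 12, 6(b) and 5 therefore give the first-round term, with a constant depending on $\Delta$. Apply (8) and Lemma 7 as before. ∎

**Proof of Corollary 2.** For fixed $K$ we have $\mathcal R\asymp\mathcal R_0$ and $\phi_d(Y)\asymp T^{d/(1+d)}\ge1$. We may therefore replace $\phi_\rho(X_i)$ by $X_i^{1/(1+\rho)}$. Lemma 10 gives

$$\frac{T^\rho}{\min\{m,T^{D/2}\}}\lesssim\zeta_iT^\rho\lesssim\frac{T^\rho}{\min\{m,T^{D/2}\}}+T^d\ln T.$$

Since $\rho>d$, we have $(T^d\ln T)^{1/(1+\rho)}\lesssim T^{d/(1+d)}$. Theorem 2 now gives the stated rate.

By Theorem 1, the server has the same rate with $m$ in place of $\min\{m,T^{D/2}\}$. The two rates have the same order for all $m,S,T$ exactly when

$$\frac{\rho-D/2}{1+\rho}\le\frac d{1+d},$$

which is the stated threshold. ∎
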